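# Learning from Unbiased Forecasts: The Exact Price of Online Multiaccuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiaccuracy is the weakest of the standard multigroup guarantees: it asks only that forecasts be unbiased on every group in a class $\mathcal G$. Online algorithms that achieve it for large classes are built from no-regret learners for $\mathcal G$. We prove the converse for every class that contains the whole population. An efficient forecaster with multiaccuracy error $O(\sqrt T)$ yields an efficient learner with regret $O(T^{2/3})$ for any convex Lipschitz loss. It also yields an efficient forecaster with swap multicalibration error $O(T^{3/4})$.

We then show that both exponents are optimal among all polynomial-time algorithms, black-box or not. If one-way permutations exist, there is a class with efficient multiaccuracy error $\tilde O(\sqrt T)$ on which every efficient algorithm has regret $\Omega(T^{2/3})$ and swap multicalibration error $\tilde\Omega(T^{3/4})$. Unbounded algorithms achieve $O(\sqrt T)$ and $O(T^{2/3})$ on this class. More generally, we determine both exponents for every multiaccuracy rate $T^\beta$ with rational $\beta\in[1/2,1)$.

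## 1 Introduction

A forecaster that serves many overlapping populations should not be systematically too high or too low on any of them. *Multiaccuracy* [HKRR18, KGZ19] formalizes this requirement. Stronger guarantees are also studied: *multicalibration* asks for unbiasedness conditional on the forecast, and *no-regret learning* asks for predictions as good as those of the best function in the class. A multiaccurate forecaster can be very far from both.

**Example 1.1.** On a domain of $D$ points, predict the label last seen at the current point, or $0$ on a first visit. The residuals at each point telescope, so the total bias on every group is at most $D$, at every horizon. But if the labels at each point alternate $1,0,1,0,\dots$, then every prediction is wrong.

The forecasts themselves may therefore be useless. The *algorithm* that produces them must work on every sequence, however, and it may be more powerful than its outputs. Casacuberta, Gopalan, Kanade and Reingold [CGKR25] asked whether agnostic learning is necessary for multiaccuracy. For data from a fixed distribution, the answer is now known to be yes [CGK+26].

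In this paper we settle the online version of the question, in which contexts and labels are arbitrary. We determine both whether a reduction exists and how much it must lose in the rate.

### 1.1 Our Results

Our contributions are the following.

- **Reductions** from no-regret learning and swap multicalibration to online multiaccuracy, for any class containing the constant function $\mathbf 1$.
- **Matching lower bounds** against all efficient algorithms, assuming one-way permutations.
- **A lower bound for Boolean groups.** Multiaccuracy error $\sqrt{dT}$ gives regret $O(d^{1/3}T^{2/3})$. This is tight up to a constant for a class of $\{0,1\}$-valued groups at $T=\Theta(d^{3/2})$.
- **Necessity of the constant function.** Without it, multiaccuracy error $2$ is compatible with linear regret at any prescribed polynomial horizon.

The table shows what efficient multiaccuracy error $\tilde O(T^\beta)$ implies, up to logarithmic factors.

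| Goal | Best general guarantee | At $\beta=1/2$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Regret | $T^{1/(2-\beta)}$ | $T^{2/3}$ | Corollary 3.3 | Theorem 4.1(b) |
| Swap multicalibration | $T^{(2-\beta)/(3-2\beta)}$ | $T^{3/4}$ | Theorem 3.4 | Theorem 4.1(c) |

Our learner runs gradient descent within each round, using multiaccurate forecasts in place of the unknown label. It consults a different copy of the forecaster at each position of the iterate. Splitting the data among these copies is the source of the loss in rate.

The lower bounds show that this loss cannot be avoided. Each hard test is a public function plus a small secret term, which becomes computable only in hindsight. A forecaster can use the public part to cancel the bias left by past secrets. A learner would have to predict the next secret.

We do not determine the optimal exponents for $\beta<1/2$, or for ordinary (non-swap) multicalibration.

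### 1.2 Further Related Work

The closest work is in the distributional setting. [CGKR25] show that post-processing one multiaccurate predictor need not give even a weak learner. [CGK+26] obtain agnostic learning and swap multicalibration by generating many multiaccurate predictors, each weakly independent of the earlier ones. The idea of repeatedly imitating the label, with each imitation depending on its predecessors, is theirs. Our reduction works without a distribution, and we know of no earlier computational separation between the online rates.

Online, reductions *from* multicalibration, multiaccuracy and omniprediction *to* no-regret learning appear in [GJRR24, OKK25, FP26]. The step from regret to multicalibration in Theorem 3.4 follows this line of work and uses forecast hedging [FH21]. The layout of Algorithm 1 resembles boosting by branching programs [MM02, LS05]. Running an online optimizer across base learners within a round is a device of online agnostic boosting [BCHM20].

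Sequences that can be computed backward but not forward were used by Blum [Blu94] to separate PAC learning from online learning. We use the Blum–Micali chain [BM84]. Our Boolean construction uses soft decoding of concatenated Reed–Solomon codes [GS99, GS00] to release a secret, in the spirit of fuzzy vaults [JS06].

## 2 Model and Preliminaries

A *test* is a function $g:\mathcal X\to[0,1]$, and a *group* is a $\{0,1\}$-valued test. In round $t$, an algorithm sees $x_t\in\mathcal X$, outputs a number in $[0,1]$, and then sees $y_t\in\{0,1\}$. Sequences are fixed in advance, and expectations in the definitions are over the algorithm's coins. An algorithm is *efficient* if its running time is polynomial in the horizon and the length of a point.

**Definition 2.1 (Multiaccuracy).** A forecaster with outputs $p_t$ is *$(m,R)$-multiaccurate* for $\mathcal G$ if, for every sequence of length $m$ and every $g\in\mathcal G$,
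$$\Big|\mathbb E\sum_{t\le m} g(x_t)(y_t-p_t)\Big|\le R .$$
We call the left side its *error on $g$*, and $y_t-p_t$ its *residual*.

**Definition 2.2 (Regret).** Let $\ell(v,y)$ be convex and $1$-Lipschitz in $v\in[0,1]$, with an efficiently computable subgradient $\ell'(v,y)\in[-1,1]$. The *regret* of a learner with outputs $\hat y_t$ is the supremum, over sequences of length $T$ and $g\in\mathcal G$, of
$$\mathbb E\sum_{t\le T}\big[\ell(\hat y_t,y_t)-\ell(g(x_t),y_t)\big].$$

**Definition 2.3 (Swap Multicalibration [GKR23, GJRR24]).** The *swap multicalibration error* is the supremum over sequences of length $T$ of $\mathbb E[\mathrm{SMC}]$, where
$$\mathrm{SMC}=\sum_{u}\ \sup_{g\in\mathcal G}\Big|\sum_{t:\hat y_t=u} g(x_t)(y_t-u)\Big| .$$

**Remark 2.4.** Definition 2.1 places the expectation inside the absolute value, which makes the hypothesis of our reductions weak. The forecasters in our lower bounds are deterministic, so they also succeed against adaptive adversaries.

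**Claim 2.5.** *An $(m,R)$-multiaccurate forecaster has error at most $R$ on all shorter sequences as well. If $\mathbf 1\in\mathcal G$, then $R\ge1/2$.*

*Proof.* Fix $g$, and let $e(S)$ be the signed expected error on a sequence $S$. Append any point $x$, and let $\bar p$ be the expected forecast there. Then
$$e(S)=\bar p\,e(S,(x,1))+(1-\bar p)\,e(S,(x,0)).$$
Backward induction on the length gives the first statement. For $g=\mathbf 1$, the signed errors of the two extensions differ by $1$, which gives the second. ∎

**Two online rules.** Let $\mathrm{clip}$ denote projection onto $[0,1]$.

**Lemma 2.6 (Gradient descent [Zin03]).** *Let $|\gamma_j|\le B$, $z_1=1/2$ and $z_{j+1}=\mathrm{clip}(z_j-\gamma_j/(2K))$. For every $u\in[0,1]$,*
$$\sum_{j\le J}\gamma_j(z_j-u)\le \frac K4+\frac{B^2J}{4K}.$$

*Proof.* Sum the inequalities $(z_{j+1}-u)^2\le(z_j-u)^2-\gamma_j(z_j-u)/K+B^2/(4K^2)$. ∎

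**Lemma 2.7 (Sign rule; cf. [Bla56]).** *Suppose a vector $\phi_t$ is known before each forecast. Let $E_t=\sum_{s\le t}\phi_s(y_s-p_s)$, and predict $p_t=\mathbb 1[\langle E_{t-1},\phi_t\rangle\ge0]$. Then $\|E_t\|_2^2\le\sum_{s\le t}\|\phi_s\|_2^2$.*

*Proof.* The cross term $\langle E_{t-1},\phi_t\rangle(y_t-p_t)$ is never positive. ∎

**Cryptography and decoding.** Section 4 uses the following assumption. By [GL89], it holds if one-way permutations exist.

**Assumption 2.8.** There are a polynomial-time permutation $f$ of $\{0,1\}^n$ and a polynomial-time predicate $\mathrm{hc}:\{0,1\}^n\to\{\pm1\}$ with the following property. For every probabilistic polynomial-time $\mathcal D$ with outputs in $[-1,1]$, and uniform $s$, the quantity $|\mathbb E[\mathcal D(f(s))\,\mathrm{hc}(s)]|$ is negligible in $n$.

**Theorem 2.9 (Weighted polynomial reconstruction [GS99]).** *Let $\mathbb F$ be a finite field and $W:\mathbb F^2\to\mathbb Z_{\ge0}$. In deterministic time polynomial in $|\mathbb F|$, $k$ and $\sum W$, one can list all polynomials $P$ of degree at most $k$ with*
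$$\sum_{\alpha}W(\alpha,P(\alpha))>\Big(k\sum_{\alpha,z}W(\alpha,z)^2\Big)^{1/2}.$$

## 3 Equivalence of Online Multiaccuracy and Online Learning

Throughout this section, $\mathbf 1\in\mathcal G$, and $\mathcal A$ is an $(m,R)$-multiaccurate forecaster for $\mathcal G$.

### 3.1 Regret

**Theorem 3.1.** *For every integer $K\ge1$, Algorithm 1 makes $K^2$ calls to $\mathcal A$ per round. At every horizon $T$, its regret is at most*
$$\mathrm{Reg}(T):=\frac TK+4R\Big(\frac Tm+K+1\Big).$$
*It is deterministic if $\mathcal A$ is.*

Let $V=\{0,1/K,\dots,1\}$. Extend the subgradient to fractional labels by $\ell'(v,p)=(1-p)\ell'(v,0)+p\,\ell'(v,1)$.

> **Algorithm 1.** Keep a copy $\mathcal A_{j,v}$ of $\mathcal A$ for each layer $j\le K^2$ and each $v\in V$. Restart a copy whenever it has processed $m$ rounds. All runs use independent coins.
>
> In round $t$:
> 1. Set $z_t^1=1/2$.
> 2. For $j=1,\dots,K^2$:
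>    - let $v_t^j$ be a point of $V$ nearest to $z_t^j$;
>    - give $x_t$ to $\mathcal A_{j,v_t^j}$ and receive its forecast $p_t^j$;
>    - set $z_t^{j+1}=\mathrm{clip}\big(z_t^j-\ell'(v_t^j,p_t^j)/(2K)\big)$.
> 3. Predict $\hat y_t=K^{-2}\sum_j v_t^j$.
> 4. Give $y_t$ to the $K^2$ copies that were called.

The proof has two steps. First, in each round the iterates compete with every constant, when losses are measured against the forecasts.

**Lemma 3.2.** *For all $t$ and $u\in[0,1]$, we have $K^{-2}\sum_j\ell'(v_t^j,p_t^j)(v_t^j-u)\le1/K$.*

*Proof.* Lemma 2.6 gives $\sum_j\ell'(v_t^j,p_t^j)(z_t^j-u)\le K/2$. Replacing $z_t^j$ by $v_t^j$ adds at most $1/(2K)$ per term, and so at most $K/2$ in total. ∎

Second, multiaccuracy lets us replace the forecasts by the true labels.

*Proof of Theorem 3.1.* Fix a sequence and a test $g\in\mathcal G$. Put $\Delta(v)=\ell'(v,1)-\ell'(v,0)$. Then $|\Delta(v)|\le2$ and $\ell'(v,y)=\ell'(v,p)+\Delta(v)(y-p)$. By convexity, and Lemma 3.2 with $u=g(x_t)$,
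$$
\begin{aligned}
\ell(\hat y_t,y_t)-\ell(g(x_t),y_t)&\le\frac1{K^2}\sum_j\ell'(v_t^j,y_t)\big(v_t^j-g(x_t)\big)\\
&\le\frac1K+\frac1{K^2}\sum_j\Delta(v_t^j)\big(v_t^j-g(x_t)\big)(y_t-p_t^j).
\end{aligned}
$$

Fix a layer $j$ and condition on the coins of the earlier layers. This fixes the input sequence of every run in layer $j$, and leaves the coins of those runs fresh. The layer has at most $T/m+K+1$ runs.

Within one run, $v_t^j$ is a constant $v$. Applying Claim 2.5 to the tests $\mathbf 1$ and $g$ gives
$$\Big|\mathbb E\sum_{t\in\text{run}}\Delta(v)\big(v-g(x_t)\big)(y_t-p_t^j)\Big|\le2(vR+R)\le4R.$$
Sum over the runs and average over the layers. ∎

**Corollary 3.3.** *Suppose $\mathcal G$ has an efficient $(m,R(m))$-multiaccurate forecaster for every $m$.*

- *If $R(m)=O(m^\beta)$ with $0\le\beta<1$, then regret $O(T^{1/(2-\beta)})$ is efficiently achievable.*
- *If $R(m)=\sqrt{dm}$ and $1\le d\le T$, then regret $O(d^{1/3}T^{2/3})$ is efficiently achievable.*

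*Proof.* In the first case take $m=\lceil T^{1/(2-\beta)}\rceil$, and in the second take $m=\lceil d^{1/3}T^{2/3}\rceil$. In both cases take $K=\lceil T/m\rceil$. ∎

In Example 1.1 we may take $R=D$, $m=T\ge D$ and $K=\lceil\sqrt{T/D}\rceil$. The reduction then turns the copying forecaster into a learner with the optimal regret $O(\sqrt{DT})$.

### 3.2 Swap Multicalibration

**Theorem 3.4.** *For every integer $K\ge1$, there is a forecaster that makes $\mathrm{poly}(K,m,T)$ calls to $\mathcal A$ and has swap multicalibration error*
$$O\big(T/K+RT/m+RK^2\big).$$
*In particular, efficient multiaccuracy error $O(m^\beta)$ gives efficient swap multicalibration error $O(T^{(2-\beta)/(3-2\beta)})$.*

*Proof.* Suppose first that $\mathcal A$ is deterministic. For each $u\in V$, run two instances of Algorithm 1, with the losses $\ell^\pm(v,y)=\mp v(y-u)$. Update them only in the $T_u$ rounds in which we predict $u$.

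In every round, compute their tentative outputs $h^\pm_{t,u}$ on copies of their states, and put
$$H_{t,u}=\lambda_{t,u}h^+_{t,u}-(1-\lambda_{t,u})h^-_{t,u}\in[-1,1].$$
The weight $\lambda_{t,u}\in[0,1]$ is updated in the same $T_u$ rounds, by Lemma 2.6, to maximize $\sum H_{t,u}(y_t-u)$. The slopes are at most $2$ in absolute value. Comparing with $\lambda=1$ and $\lambda=0$, and then applying Theorem 3.1, gives
$$\sup_g\Big|\sum_{t:\hat y_t=u}g(x_t)(y_t-u)\Big|\le\sum_{t:\hat y_t=u}H_{t,u}(y_t-u)+\mathrm{Reg}(T_u)+\frac K4+\frac{T_u}K.\tag{1}$$

We choose $\hat y_t$ as follows. If $H_{t,0}\le0$, predict $0$. Otherwise, if $H_{t,1}\ge0$, predict $1$. In the remaining case there are adjacent $u<u'$ in $V$ with $H_{t,u}>0\ge H_{t,u'}$, and we randomize between them so that $\mathbb E H_{t,\hat y_t}=0$.

In every case, $\mathbb E[H_{t,\hat y_t}(y_t-\hat y_t)]\le1/K$. Summing (1) over $u$ and using $R\ge1/2$ proves the bound. The stated rate follows from $m=\lceil T^{1/(3-2\beta)}\rceil$ and $K=\lceil m^{1-\beta}\rceil$.

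If $\mathcal A$ is randomized, its expected forecast, as a function of the history, is a deterministic $(m,R)$-multiaccurate forecaster. Estimate each required value by averaging $O(m^2\log(2KT))$ fresh replays of $\mathcal A$. By Hoeffding's inequality, all estimates are within $1/m$ with probability at least $1-1/T$.

On that event, every run has error at most $R+1\le3R$ on every test, so (1) holds with $3R$ in place of $R$. The complementary event adds $O(1)$ in expectation. ∎

This proof uses Algorithm 1 only through its regret, and swap multicalibration error bounds multiaccuracy error. The three tasks are therefore equivalent up to polynomial changes in the rates.

## 4 Intractability of Faster Rates

We now show that these changes in the rates are necessary. All regret lower bounds are for the absolute loss $|v-y|$.

**Theorem 4.1.** *Suppose Assumption 2.8 holds, and fix a rational $\beta\in[1/2,1)$. There are classes $\mathcal G_n\ni\mathbf 1$, over points of $\Theta(n)$ bits, with the following properties.*

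*(a) For every $m$, an efficient deterministic forecaster has multiaccuracy error $O(m^\beta+\sqrt m\log(1+m))$. The constant does not depend on $n$.*

*(b) For every efficient learner, every integer $a\ge1$ and all large $n$, the regret is $\Omega(T^{1/(2-\beta)})$ at some polynomial horizon $T\ge n^a$.*

*(c) With the same quantifiers, every efficient forecaster has swap multicalibration error $\Omega(T^{(2-\beta)/(3-2\beta)}/\log T)$.*

For $\beta=1/2$, this rules out regret $\mathrm{poly}(n)\,T^{2/3-c}$ and swap multicalibration error $\mathrm{poly}(n)\,T^{3/4-c}$, for every $c>0$.

**Theorem 4.2.** *Suppose Assumption 2.8 holds. There are classes $\mathcal B_n\ni\mathbf 1$ of polynomial-time computable groups, and $d=\Theta(n^6)$, with the following properties. An efficient deterministic forecaster has error at most $\sqrt{dm}$ for every $m$. For all large $n$, every efficient learner has regret $\Omega(d^{1/3}T^{2/3})$ at a horizon $T=\Theta(n^9)$.*

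**Overview of the construction.**

- **Step 1: Tests known in hindsight.** A test cycles through $K$ public levels and adds a secret term of size about $1/K$.
- **Step 2: A multiaccurate forecaster.** The forecaster thresholds the public level. The secret hurts only when that level is close to the threshold. Since the threshold moves slowly, this is rare.
- **Step 3: Hard sequences.** Labels that follow the secrets give the test an advantage of about $1/K$ per round, which no efficient algorithm can match.
- **Step 4: Boolean groups.** We round each test using a secret codeword. If the rounding causes a large bias, the residuals reveal the codeword.

### 4.1 Tests Known in Hindsight

A *tag* $\tau$ is a string that specifies integers $2\le K\le M$ and a value $s_0\in\{0,1\}^n$. Put $N=KM$, $\varepsilon=1/(8K)$ and $s_i=f^{-i}(s_0)$. We call $s_N$ the *seed*. For $0\le i<N$, define
$$\sigma_i=\mathrm{hc}(s_{i+1}),\qquad \mu_i=3\varepsilon\,(i\bmod K)\in[0,3/8).$$
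The *period* of index $i$ is $\lfloor i/K\rfloor$, so there are $M$ periods.

A *point* is a triple $x=(\tau,i,s)$. It is *valid* if $f^i(s)=s_0$, or equivalently $s=s_i$. From a valid point with index $i$, one can compute $\sigma_j$ for every $j<i$ by applying $f$.

Let $\mathbf 1_\tau$ be the indicator of the points with tag $\tau$. Let $g_\tau$ vanish on all other tags, and set
$$g_\tau(\tau,i,s)=\tfrac12+\mu_i+\varepsilon\sigma_i\,\mathbb 1[s=s_i]\in[0,1].$$

For Theorem 4.1, use all tags with $K\le2^n$ and $M=\lceil K^{1/(1-\beta)}\rceil$, and let
$$\mathcal G_n=\{\mathbf 1\}\cup\{\mathbf 1_\tau,g_\tau\}_\tau .$$
Given its seed, $g_\tau$ can be evaluated to accuracy $\delta$ in time $\mathrm{poly}(n,1/\delta)$. Indeed, either $\varepsilon\le\delta$ and the secret term can be dropped, or $N=\mathrm{poly}(1/\delta)$.

### 4.2 A Multiaccurate Forecaster

Fix the horizon $m$, and let $L=\lceil\sqrt m\rceil$. Call a tag *short* if $M<m$. For short tags $N<m^2$, so validity can be checked efficiently.

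A round is a *frontier round* if its tag is short, its point is valid, and no valid point with the same tag and a larger index has appeared. Every other round is *open*.

In an open round we can compute an estimate $\hat g$ of $g_\tau(x)$. For a short tag we compute the exact value. For any other tag we use $\frac12+\mu_i$, which is within $\varepsilon$.

> **Algorithm 2.** Split the rounds into three kinds, each with its own state.
>
> **Open rounds.** Use Lemma 2.7 with $\phi=(1,\ e_\tau,\ \hat g\,e_\tau,\ e_x)$. Here $e_\tau$ and $e_x$ are standard basis vectors, stored sparsely.
>
> **Pooled rounds.** The first $L$ frontier rounds of each tag go to one pool shared by all tags. Predict the label of the previous pooled round, or $0$ if there is none.
>
> **Sessions.** The remaining frontier rounds of a tag have nondecreasing indices. Group them by index into sessions $k=1,2,\dots$, with indices $i_1<i_2<\cdots$. Let $r_k$ be the total residual of session $k$, and define
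> $$A_k=\sum_{j\le k}r_j,\qquad B_k=\sum_{j\le k}(\mu_{i_j}+\varepsilon\sigma_{i_j})\,r_j,\qquad c_k=1+\frac kL,\qquad\theta_k=\frac{A_k}{c_k}.$$
> Let $\xi_k=1$ if $B_k\ge0$, and $\xi_k=-1$ otherwise. In the first round of session $k$, predict
> $$\pi_k=\mathbb 1[\theta_{k-1}+\xi_{k-1}\mu_{i_k}\ge0].$$
> In its later rounds, predict the previous label of that session.

When session $k$ begins, the earlier sessions of its tag have ended, and the new point reveals their secrets. Hence $\pi_k$ is efficiently computable.

Residuals within a session telescope, so $r_k$ is the session's last label minus $\pi_k$. Therefore
$$r_k\in\{-1,0,1\},\qquad r_k\,(\theta_{k-1}+\xi_{k-1}\mu_{i_k})\le0.\tag{2}$$

The main estimate controls the sessions of one tag.

**Lemma 4.3.** *If a tag has $\kappa\ge1$ sessions, then $|A_\kappa|\le2c_\kappa$ and*
$$|B_\kappa|\le O\big(\sqrt m\log(1+\kappa)\big)+\varepsilon\min\{m,M\}.$$

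*Proof.* We first show by induction that $|A_k|\le2c_k$. If $|A_{k-1}|\le c_{k-1}$, then $|A_k|\le c_{k-1}+1\le2c_k$. Otherwise $|\theta_{k-1}|>1>\mu_{i_k}$. By (2), $r_k$ is then zero or opposite in sign to $A_{k-1}$, so $|A_k|\le|A_{k-1}|$.

It follows that the threshold moves slowly:
$$|\theta_k-\theta_{k-1}|\le\frac1{c_k}+\frac{|\theta_{k-1}|}{Lc_k}\le\frac3{c_k}.$$
Its total movement is at most $3\Lambda$, where
$$\Lambda=\sum_{k=1}^{\kappa}\frac1{c_{k-1}}\le1+L\ln(1+\kappa).$$

Let $\xi=\xi_\kappa$, and let $k_0$ be the least index such that $\xi_k=\xi$ for all $k_0\le k\le\kappa$. Either $k_0=0$ or the sign changed at step $k_0$. In both cases $|B_{k_0}|\le1$. Define
$$\Phi_k=\xi B_k+\frac{A_k^2}{2c_k}.$$
For $k_0<k\le\kappa$, the inequality $c_k\ge c_{k-1}$ and (2) give
$$
\begin{aligned}
\Phi_k-\Phi_{k-1}&\le r_k\big(\theta_{k-1}+\xi\mu_{i_k}+\xi\varepsilon\sigma_{i_k}\big)+\frac1{2c_{k-1}}\\
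&\le|r_k|\big(\varepsilon-|\theta_{k-1}+\xi\mu_{i_k}|\big)+\frac1{2c_{k-1}}.
\end{aligned}
$$
Call such a session *bad* if $|\theta_{k-1}+\xi\mu_{i_k}|<\varepsilon$. The first term is at most $\varepsilon$ for bad sessions, and at most $0$ for all others.

At most $\min\{m,M\}$ bad sessions are the first bad session of their period. Now let $k<k'$ be consecutive bad sessions in the same period. Their levels differ by at least $3\varepsilon$, so $|\theta_{k'-1}-\theta_{k-1}|\ge\varepsilon$. These movements occur over disjoint sets of steps, so there are at most $3\Lambda/\varepsilon$ such pairs. Consequently,
$$|B_\kappa|\le\Phi_\kappa\le\Phi_{k_0}+\varepsilon\min\{m,M\}+3\Lambda+\Lambda/2.$$
Finally, $\Phi_{k_0}\le1+2c_{k_0}=O(\sqrt m)$. ∎

Let $\rho_\tau$ be the vector that records the total residual at each point with tag $\tau$.

**Lemma 4.4.** *Algorithm 2 is efficient and predicts in $\{0,1\}$. On every sequence of at most $m$ rounds, and for every tag $\tau$:*

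1. *its errors on $\mathbf 1$ and on $\mathbf 1_\tau$ are $O(\sqrt m)$;*
2. *its error on $g_\tau$ is at most $O(\sqrt m\log(1+\min\{m,N\}))+\varepsilon\min\{m,M\}$;*
3. *$\|\rho_\tau\|_2\le5\sqrt m$.*

*Proof.* We add the contributions of the three kinds of rounds.

In open rounds $\|\phi\|_2^2\le4$, so Lemma 2.7 bounds their contribution to each quantity by $2\sqrt m$. If $\tau$ is not short, replacing $\hat g$ by $g_\tau$ adds at most $\varepsilon m=\varepsilon\min\{m,M\}$. Such a tag has no rounds of the other two kinds.

Pooled residuals telescope, so they contribute at most $1$ to the error on $\mathbf 1$. They contribute at most $L\le2\sqrt m$ to each quantity that concerns a single tag.

Suppose $\tau$ has $\kappa\le\min\{m,N\}$ sessions. They contribute $A_\kappa$ to the signed error on $\mathbf 1_\tau$, and $A_\kappa/2+B_\kappa$ to the signed error on $g_\tau$. Lemma 4.3 bounds both. They contribute at most $\sqrt\kappa$ to $\|\rho_\tau\|_2$.

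Finally, a tag with $\kappa\ge1$ sessions occupies at least $L+\kappa$ rounds and has $|A_\kappa|\le2(L+\kappa)/L$. So the sessions of all tags together contribute at most $2m/L$ to the error on $\mathbf 1$. ∎

### 4.3 Hard Sequences

Consider the following random sequence, with polynomially bounded and efficiently computable parameters. Draw one or more independent tags with uniform $s_0$. For each tag in turn, present its valid points in increasing order of index. Write $\sigma(t)$ and $\mu(t)$ for the secret and the level in round $t$. Generate $y_t$ from $t$ and $\sigma(t)$ by an efficient randomized rule.

**Lemma 4.5.** *Let $\psi_t$ be a polynomially bounded, efficiently computable function of $x_1,\dots,x_t$, of $y_1,\dots,y_{t-1}$, and of independent coins. Then $|\mathbb E\sum_t\sigma(t)\psi_t|$ is negligible.*

*Proof.* Given a challenge $f(s)$, choose $t$ uniformly. Let $i$ be the index used in round $t$, and set $s_i=f(s)$ for that round's tag. Applying $f$ yields the tag, its earlier points and their secrets. Sample everything else directly.

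Since $f$ is a permutation, the simulated history has the correct distribution, and $\sigma(t)=\mathrm{hc}(s)$. Output $\psi_t$ scaled into $[-1,1]$, and apply Assumption 2.8. ∎

*Proof of Theorem 4.1.* For (a), apply Lemma 4.4 and note that
$$\varepsilon\min\{m,M\}\le\varepsilon\,m^\beta M^{1-\beta}\le m^\beta .$$

For (b), take one tag with $K=n^a$. Let $T=N$ and $y_t=(1+\sigma(t))/2$. Then $|v-y_t|=\frac12-\sigma(t)(v-\frac12)$ for all $v\in[0,1]$. By Lemma 4.5, the expected regret against $g_\tau$ is
$$\varepsilon N+\mathbb E\sum_t\sigma(t)\big(\tfrac12+\mu(t)-\hat y_t\big)\ge M/8-o(1).\tag{3}$$
Some fixed tag attains this value, and $M=\Theta(T^{1/(2-\beta)})$.

For (c), take $K$ tags $\tau_1,\dots,\tau_K$, each with $K=n^a$, so that $T=K^2M$. They are distinct except with negligible probability. Put $\nu_j=\frac14+\frac j{2K}$. In the rounds of $\tau_j$, let $y_t=1$ with probability $\nu_j+\sigma(t)/4$.

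For $u\in[0,1]$, define
$$D_j(u)=\varepsilon+|\nu_j-u|,\qquad\zeta_j(u)=\operatorname{sign}(\nu_j-u).$$
The $\nu_j$ are spaced $1/(2K)$ apart, so $\sum_j1/D_j(u)=O(K\log K)$ for every $u$. Consider the statistic
$$S=\sum_j\ \sum_{t\text{ with tag }\tau_j}\frac{g_{\tau_j}(x_t)-\frac12+\zeta_j(\hat y_t)}{D_j(\hat y_t)}\,(y_t-\hat y_t).$$
For fixed $j$ and $\hat y_t=u$, the numerator is $g_{\tau_j}+(\zeta_j(u)-\frac12)\mathbf 1_{\tau_j}$. When the tags are distinct, it follows that
$$S\le O(K\log K)\cdot\mathrm{SMC}.$$

We now bound $\mathbb ES$ from below. Average the term for round $t$ over the draw of $y_t$. With arguments suppressed, $D$ times the result is
$$
\begin{aligned}
(\mu+\varepsilon\sigma+\zeta)\big(\nu-\hat y+\tfrac\sigma4\big)={}&(\mu+\zeta)(\nu-\hat y)+\tfrac\varepsilon4\\
&+\sigma\Big[\tfrac{\mu+\zeta}4+\varepsilon(\nu-\hat y)\Big].
\end{aligned}
$$
Since $\mu\le3/8$, the first two terms sum to at least $D/4$. The bracket divided by $D$ is efficiently computable and is $O(K)$ in absolute value. Lemma 4.5 therefore gives $\mathbb ES\ge T/4-o(1)$.

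The statistic $S$ is polynomially bounded, so collisions between tags have a negligible effect. Thus $\mathbb E[\mathrm{SMC}]=\Omega(T/(K\log K))$, and some fixed sequence attains this bound. Finally, $T/K=\Theta(T^{(2-\beta)/(3-2\beta)})$. ∎

**Remark 4.6.** These gaps are purely computational. An algorithm that inverts $f$ can compute the features $(1,e_\tau,g_\tau(x)e_\tau)$. They have norm at most $\sqrt3$, and every test is one of their coordinates. Online gradient descent then gives regret $O(\sqrt T)$. Using it in the proof of Theorem 3.4 gives swap multicalibration error $O(T/K+\sqrt{KT})$, which is $O(T^{2/3})$ at the best $K$.

### 4.4 Boolean Groups

Let $K$ be the least power of two that is at least $n$. Put $q=8K$, $N=q^9$ and $M=N/K=8q^8$. Then $\varepsilon=1/q$, and every value of $g_\tau$ is a multiple of $1/q$. We restrict the domain to valid points, which can now be recognized in polynomial time.

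View $\mathbb F=\mathbb F_{q^5}$ as $\mathbb F_q^5$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Identify the $N$ indices with the pairs $(\alpha,u)\in\mathbb F\times\mathbb F_q^4$. For $z\in\mathbb F$, let
$$C_u(z)=\langle z,(1,u)\rangle\in\mathbb F_q .$$
The vectors $(1,u)$ are pairwise linearly independent. So for uniform $z$, the values $C_u(z)$ are uniform and pairwise independent.

Each tag now also contains a string $Z\in\mathbb F^n$. Let $P_\tau$ be the polynomial of degree less than $n$ whose coefficient string is the bitwise XOR of $Z$ with the zero-padded seed. For a point $x$ with index $(\alpha,u)$, define
$$b_\tau(x)=\mathbb 1\big[C_u(P_\tau(\alpha))<q\,g_\tau(x)\big].$$
This group vanishes on other tags, and it is computable in polynomial time from $\tau$ and its seed. Let $\mathcal B_n=\{\mathbf 1\}\cup\{b_\tau\}_\tau$.

**Lemma 4.7.** *Let $\rho$ be an integer vector on the points with tag $\tau$, with $\|\rho\|_1\le m$. Given $\rho$ and the values of $g_\tau$ on its support, one can compute in time $\mathrm{poly}(n,m)$ a list that contains $P_\tau$ whenever*
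$$\Big|\sum_x\rho(x)\big(b_\tau(x)-g_\tau(x)\big)\Big|>q^3\|\rho\|_2.$$

The proof is in Appendix A.

*Proof of Theorem 4.2.* Every tag starts out *locked*. Send all rounds of locked tags to Algorithm 2.

After each such round, apply Lemma 4.7 to $\rho_\tau$. The values of $g_\tau$ are known at all points seen so far, except the one with the largest index. For that point, try both values of the secret.

Each listed polynomial, combined with $Z$, gives a candidate seed $s$. We check whether $f^N(s)=s_0$, and only the true seed passes. If a candidate passes, the tag is *unlocked*, and $b_\tau$ becomes computable. Rounds of unlocked tags go to a separate instance of Lemma 2.7, shared by all tags, with $\phi=(1,b_\tau(x)e_\tau)$. They contribute at most $\sqrt{2m}$ to any error.

As long as $\tau$ stays locked, Lemmas 4.4 and 4.7 bound the error on $b_\tau-g_\tau$ by $5q^3\sqrt m$. The round that unlocks it adds at most $1$. By Lemma 4.4, the error on $g_\tau$ over the locked rounds is at most
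$$O(\sqrt m\log N)+\sqrt{mM}/q=O(q^3\sqrt m),$$
and the error on $\mathbf 1$ is $O(\sqrt m)$. Every error is therefore at most $\sqrt{dm}$, for some $d=\Theta(q^6)$.

For the lower bound, use the sequence from Theorem 4.1(b), with an independent uniform $Z$. Conditional on the seed, $P_\tau$ is uniform, so the expectation of $b_\tau(x_t)$ is $g_\tau(x_t)$. The loss is affine in the prediction, and the labels depend only on the seed. Hence (3) also holds against $b_\tau$.

The regret at $T=q^9$ is thus at least $q^8-o(1)=\Omega(d^{1/3}T^{2/3})$. ∎

### 4.5 Necessity of the Constant Test

**Proposition 4.8.** *Suppose Assumption 2.8 holds, and let $a\ge1$ be an integer. There are classes of polynomial-time computable groups, not containing $\mathbf 1$, with the following properties. An efficient deterministic forecaster has error at most $2$ at every horizon. Every efficient learner has regret at least $T/2-o(1)$ at $T=n^{2a}$.*

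The proof is in Appendix A. If Theorem 3.1 applied to these classes, it would give regret $O(\sqrt T)$. So the hypothesis $\mathbf 1\in\mathcal G$ cannot be dropped.

## A Missing Proofs in Section 4

*Proof of Lemma 4.7.* Write $\rho_{\alpha,u}$ and $g_{\alpha,u}$ for the values of $\rho$ and $g_\tau$ at index $(\alpha,u)$. Define
$$\omega(\alpha,z)=\sum_u\rho_{\alpha,u}\big(\mathbb 1[C_u(z)<q\,g_{\alpha,u}]-g_{\alpha,u}\big).$$
The sum in the lemma equals $\sum_\alpha\omega(\alpha,P_\tau(\alpha))$.

For uniform $z$, the summands defining $\omega(\alpha,z)$ have mean zero and are pairwise independent. Therefore
$$\sum_{\alpha,z}\omega(\alpha,z)^2\le|\mathbb F|\,\|\rho\|_2^2=q^5\|\rho\|_2^2 .$$

The weights $W^\pm=q\max\{0,\pm\omega\}$ are nonnegative integers with polynomially bounded sum. Under the hypothesis of the lemma, and since $n\le q$, one of the two signs satisfies
$$\sum_\alpha W^\pm(\alpha,P_\tau(\alpha))>q^4\|\rho\|_2\ge\Big(n\sum_{\alpha,z}W^\pm(\alpha,z)^2\Big)^{1/2}.$$
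Apply Theorem 2.9 with $k=n$ to both signs, and merge the two lists. ∎

*Proof of Proposition 4.8.* Use the tags with $K=M=n^a$, and restrict the domain to valid points. The group of $\tau$ consists of the points with tag $\tau$ and $\sigma_i=1$.

Treat every tag as short. Group all its frontier rounds into sessions, with no pool, and treat each of its open rounds as a session of length one. For each tag keep two counters: the signed error on its group from frontier sessions, and the signed error from open sessions. The relevant counter is computable whenever a session begins.

Start a session by predicting $1$ if that counter is nonnegative, and $0$ otherwise. In its later rounds, predict the previous label of the session. The session changes its counter by an element of $\{-1,0\}$ in the first case, and of $\{0,1\}$ in the second. Each counter therefore stays in $\{-1,0\}$, and the error is at most $2$.

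On the sequence from Theorem 4.1(b), the group of $\tau$ has loss zero. By Lemma 4.5, every efficient learner has expected loss at least $N/2-o(1)$. ∎
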